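\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem*{assumptionH}{Assumption H}
\newcommand{\toD}{\overset{D}{\rightarrow}}
\allowdisplaybreaks

\title{Phase transitions for functionals of growing powers\\ of a periodogram}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We find the limit laws of weighted integrals of the $k$th power of a tapered periodogram when $k$ grows with the sample size $T$ and $k/\log T\to\beta$. The process may be nonlinear and non-Gaussian; it has rapidly decaying physical dependence and a positive spectral density. For regular nonnegative weights, the limit is normal if $\beta\le1/2$ and $1/\beta$-stable if $1/2<\beta<\infty$. Four moments always suffice, and so does any moment above an explicit order $s_*(\beta)$, which decreases from $4$ to $2$. For independent data the threshold $s_*(\beta)$ cannot be lowered, and power tails below it produce a different stable limit.
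\end{abstract}

\section{Introduction}\label{sec1}

Let $Y(t)$, $t\in\mathbb Z$, be a real stationary process with mean zero that satisfies the following condition.

\begin{assumption}\label{A1}
$Y(t)=\mathcal H(\ldots,\varepsilon_{t-1},\varepsilon_t)$ with i.i.d.\ $\varepsilon_t$, and $E|Y(t)|^s<\infty$ for some $s\in(2,4]$. If $Y^*(j)$ is obtained from $Y(j)$ by replacing $\varepsilon_0$ with an independent copy, then
\[
\delta(j):=\|Y(j)-Y^*(j)\|_s=O(j^{-a})\quad\text{for every }a>0 .
\]
The spectral density $f$, which is then smooth, is positive on $\Lambda=(-\pi,\pi]$.
\end{assumption}

The $\delta(j)$ are the physical dependence coefficients of Wu \cite{Wu}. They decay geometrically for ARMA models and, under contraction conditions, for GARCH, bilinear and nonlinear autoregressive models \cite{SW}. The law of $Y(t)$ may be discrete.

The process is observed on $K_T=\{-T,\ldots,T\}$. Our subject is the functional
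\begin{equation}\label{J}
J_{k,T}(\varphi)=\int_\Lambda\varphi(\lambda)I_T^k(\lambda)\,d\lambda ,
\end{equation}
where $I_T$ is the periodogram with taper $h_T(t)=h(t/T)$:
\[
I_T(\lambda)=\frac{|d_T(\lambda)|^2}{2\pi H_T},\qquad
d_T(\lambda)=\sum_{t\in K_T}e^{-i\lambda t}h_T(t)Y(t),\qquad
H_T=\sum_{t\in K_T}h_T^2(t).
\]

\begin{assumptionH}
The function $h$ is even, nonnegative and of bounded variation, vanishes outside $[-1,1]$, and has $\int h^2>0$.
\end{assumptionH}

For fixed $k$, asymptotic normality of \eqref{J} or of its discrete version was studied by Chiu \cite{Chiu}, Deo and Chen \cite{DC}, McElroy and Holan \cite{MH} and Sakhno \cite{Sak}, with applications to estimation, goodness of fit and testing for peaks. The last paper is our starting point. Other fixed functions of the periodogram of a linear process are treated in \cite{FMS}. For independent signs, a functional central limit theorem indexed by the exponent is proved in \cite{CFZ}. At the other end, $k=\infty$ corresponds to the maximum of the periodogram. Its Gumbel limit is known for Gaussian white noise over all frequencies \cite{TW}, and for linear and nonlinear processes over the Fourier frequencies \cite{DM,LL}.

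For powers of \emph{independent} variables, the passage from sums to maxima is well understood. It goes through stable laws and has two critical points \cite{Sch,BKL,BBM,Bog}. This covers the untapered Fourier ordinates of Gaussian white noise, which are independent exponentials. We know of no such result for the integral \eqref{J}, or for the periodogram of a non-Gaussian stationary process. One obstacle is that, for $k$ below $(1-c)\log T$, the fluctuations of \eqref{J} are smaller than \eqref{J} itself by a power of $T$. Tail approximations for finitely many ordinates, which suffice for the maximum, are then too coarse.

In this paper we let $k\to\infty$ with $k/\log T\to\beta$. We obtain the limit law of \eqref{J} for every $\beta$, together with the critical windows in which the central limit theorem and the law of large numbers change form. We also find how many moments are needed. The cumulant method of \cite{Sak} assumes all moments, but it turns out that \emph{higher powers need fewer moments}: the critical order falls from $4$ at $\beta=0$ to $2$ at $\beta=1$. As an application, we show that when $f$ is known, a power of order $\log T$ detects moderately sparse hidden periodicities down to the boundary that is optimal for Gaussian white noise.

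\section{Results and discussion}\label{sec2}

The integer $k=k_T$ and the weight $\varphi=\varphi_T$ may depend on $T$. Put $L=\log T$ and
\[
\psi(\lambda)=[\varphi(\lambda)+\varphi(-\lambda)]f^k(\lambda),\qquad\lambda\in[0,\pi].
\]
Integrals of functions of $\psi$ are taken over $[0,\pi]$.

\begin{assumption}\label{A2}
$k\to\infty$, $\varphi\ge0$, and $\int\psi>0$. For some constant $c_0$, the supremum and the total variation of $\psi$ are at most $k^{c_0}\int\psi$ for large $T$.
\end{assumption}

This covers every fixed weight of bounded variation that is bounded away from zero. It also covers $\varphi=f^{-k}$, which gives the powers of the standardized periodogram. Define
\[
s_*(\beta)=
\begin{cases}
4/(1+\beta\log4),&0\le\beta\le1/2,\\
2/\bigl(\beta(1-\log\beta)\bigr),&1/2\le\beta\le1,\\
2,&\beta\ge1 .
\end{cases}
\]

\begin{assumption}\label{A3}
$k/L\to\beta\in[0,\infty)$, and either $s=4$ or $s>s_*(\beta)$.
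\end{assumption}

The taper enters through the constant $\omega>0$ given by $\omega^2=\int t^2h^2(t)\,dt\big/\int h^2(t)\,dt$. Put $\kappa=\omega^{-1}\sqrt{\pi/k}$ and
\begin{align*}
a_T&=k!\int_\Lambda\varphi f^k\,d\lambda=k!\int\psi,&
\sigma_T^2&=\frac{\sqrt2\,\kappa\,(2k)!}{T}\int\psi^2,\\
N_T&=\omega\sqrt{L/\pi}\int\psi^{L/k},&
B_T&=\frac{\kappa L^k}{T}\,N_T^{k/L}.
\end{align*}
Let $\Phi$ be the standard normal distribution function.

\begin{theorem}\label{T1}
Let Assumptions \ref{A1}--\ref{A3} and H hold with $\beta\le1/2$, and let $(L-2k)/\sqrt{2k}\to z\in[-\infty,\infty]$. Then
\[
\frac{J_{k,T}(\varphi)-a_T}{\sigma_T}\toD N\bigl(0,\Phi(z)\bigr).
\]
If $z=-\infty$, then there are $b_T=o(\sigma_T)$ such that $(J_{k,T}(\varphi)-a_T)/b_T\toD N(0,1)$.
\end{theorem}

For $0<\alpha<2$, let $\mathcal S_\alpha$ be the stable variable with
\[
\log Ee^{i\theta\mathcal S_\alpha}=\int_0^\infty\bigl(e^{i\theta y}-1-i\theta y\,c_\alpha(y)\bigr)\alpha y^{-\alpha-1}\,dy ,
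\]
where $c_\alpha=0$ for $\alpha<1$, $c_1(y)=\mathbf 1_{\{y\le1\}}$, and $c_\alpha=1$ for $\alpha>1$.

\begin{theorem}\label{T2}
Let Assumptions \ref{A1}--\ref{A3} and H hold with $\beta>1/2$. Then
\[
\frac{J_{k,T}(\varphi)-a_T'}{B_T}\toD\mathcal S_{1/\beta},
\]
where $a_T'=a_T$ if $\beta<1$, $a_T'=0$ if $\beta>1$, and $a_T'$ are suitable constants if $\beta=1$.
\end{theorem}

The next two results hold for every $s>2$. The first shows that, among powers $k=O(L)$, the estimator $J_{k,T}(\varphi)/k!$ of $\int_\Lambda\varphi f^k$ is ratio consistent exactly when $(L-k)/\sqrt k\to+\infty$.

\begin{theorem}\label{T3}
Let Assumptions \ref{A1}, \ref{A2} and H hold, and let $k=O(L)$. Then
\[
\frac{J_{k,T}(\varphi)}{a_T}-\Phi\Bigl(\frac{L-k}{\sqrt k}\Bigr)\to0\quad\text{in probability}.
\]
\end{theorem}

\begin{theorem}\label{T4}
Let Assumptions \ref{A1} and H hold, and let $k/L\to\infty$. Let $f_0$ be a fixed positive, even, periodic $C^2$ function with $\max f/f_0=1$. Then
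\[
\Bigl(\frac T\kappa J_{k,T}(f_0^{-k})\Bigr)^{1/k}-L-\log\Bigl(\omega\sqrt{L/\pi}\int_0^\pi(f/f_0)^L\,d\lambda\Bigr)
\]
converges in distribution to the Gumbel law $\exp(-e^{-x})$.
\end{theorem}

We now show that $s_*(\beta)$ is the true threshold, and describe what happens below it.

\begin{theorem}\label{T5}
Let $Y(t)$ be i.i.d.\ with mean zero, variance one and a finite moment of some order above $2$. Let Assumptions \ref{A2} and H hold, and let $k/L\to\beta\in[0,1)$.
\begin{enumerate}
\item[\rm(1)] Put $b_T=\sigma_T$ if $\beta\le1/2$ and $b_T=B_T$ otherwise. If $(J_{k,T}(\varphi)-a_T')/b_T$ is tight for some constants $a_T'$, then $E|Y(t)|^\nu<\infty$ for every $\nu\in(0,s_*(\beta))$.
\item[\rm(2)] If $P(|Y(t)|>x)\sim c_Yx^{-\nu}$ with $c_Y>0$ and $2<\nu<s_*(\beta)$, then
\[
\frac{T^{1-2/\nu}}{k}\Bigl(\frac{J_{k,T}(\varphi)}{a_T}-1\Bigr)\toD
\frac{\bigl(c_Y\int h^\nu\bigr)^{2/\nu}}{\int h^2}\,\mathcal S_{\nu/2}.
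\]
\end{enumerate}
\end{theorem}

For the application, take $h=\mathbf 1_{[-1,1]}$. We test the hypothesis that the data are $Y(t)$ against the alternative that they are $Y(t)+S(t)$, where
\[
S(t)=\sum_{j=1}^{n}\Bigl(\frac{8\pi f(\lambda_j)\,rL}{2T+1}\Bigr)^{1/2}\cos(\lambda_jt+\phi_j),\qquad n=\lfloor T^{1-\gamma}\rfloor .
\]
The $\lambda_j\in(0,\pi)$ and $\phi_j\in\Lambda$ are uniformly distributed and independent of each other and of $Y$. A typical sinusoid alone gives $I_T/f$ a peak of height about $rL$.

\begin{theorem}\label{T6}
Let $1/2<\gamma<3/4$, $r>0$, $k=\lfloor(2\gamma-1)L\rfloor$ and $\varphi=f^{-k}$.
\begin{enumerate}
\item[\rm(1)] Let Assumption \ref{A1} hold with $s>s_*(2\gamma-1)$. If $r>\gamma-1/2$, then both error probabilities of the test that rejects when $J_{k,T}(\varphi)>a_T+k\sigma_T$ tend to zero.
\item[\rm(2)] If $r<\gamma-1/2$ and $Y$ is Gaussian white noise, then the sum of the error probabilities of any test tends to one.
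\end{enumerate}
\end{theorem}

\begin{remark}
For $\beta<1$, the relative fluctuation of \eqref{J} in Theorems \ref{T1} and \ref{T2} has order $T^{2/s_*(\beta)-1+o(1)}$. With tail index $\nu<4$, that of the sample variance has order $T^{2/\nu-1}$. The larger of the two determines the limit. For example, $s_*(1/2)\approx2.36$. The borderline case $s=s_*(\beta)$ with $\beta>0$ is not decided here.
\end{remark}

\begin{remark}
The variance $\sigma_T^2$ is exponentially larger in $k$ than the expression given for fixed $k$ in \cite[Theorem 2]{Sak}. Two standard circular complex normal variables with correlation $\rho$ satisfy
\[
\operatorname{cov}\bigl(|\zeta|^{2k},|\zeta'|^{2k}\bigr)=k!^2\sum_{j=1}^k\binom kj^2|\rho|^{2j}.
\]
After integration over pairs of frequencies, every $j$ contributes at order $1/T$, whereas the formula in \cite{Sak} retains only $j=1$. For $k=2$, compare \cite{DC}. We use no result of \cite{Sak}.
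\end{remark}

\begin{remark}
The critical points $\beta=1/2$ and $\beta=1$ are those of the independent case \cite{BBM,Bog}, and Theorem \ref{T4} joins our results to the theory of the maximum \cite{TW,DM,LL}. The boundary $r=\gamma-1/2$ is that of Ingster \cite{Ing} and Donoho and Jin \cite{DJ}. Cai, Eldar and Li \cite{CEL} studied it for sinusoids in complex Gaussian white noise, using higher criticism. Tests based on norms with growing exponents appear, for the Gaussian sequence model, in \cite{KP}. The test of Theorem \ref{T6} uses $f$ and $\gamma$.
\end{remark}

\section{Proofs}\label{sec3}

We first replace $Y$ by the Gaussian process $G$ with the same spectral density. The tool is Gaussian interpolation with resampling, in the tradition of the Lindeberg and Stein methods \cite{Cha,Rol}. What makes it work here is a cutoff on the sum of the first $8k$ normalized powers of the periodogram. This sum controls the derivatives of \eqref{J} and also its own derivatives, so no large deviation estimate for $Y$ is needed. We then reduce the Gaussian functional to a sum of independent variables.

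Except in the proof of Theorem \ref{T4}, $k\to\infty$ and $k=O(L)$. By homogeneity we take $\sup\psi=1$. We write $u\preceq v$ if $u\le k^Cv$ for some constant $C$ and all large $T$. A sequence $u$ is \emph{negligible} if $k^Cu\to0$ for every $C$; negative powers of $T$ are negligible. The abbreviation w.h.p.\ means with probability tending to one. Put
\[
m_p=\max_{0\le x\le L}x^{pk}e^{-x}\quad(p=1,2),\qquad b_0=\sqrt{m_2/T},\qquad L_1=L+4\log L .
\]
The maximum is attained at $\min(pk,L)$. Hence $L^k/T\le b_0\le m_1\le\sqrt{m_2}$ and $m_2\ge(ck)^{2k}$. If $k/L\to\beta$, then direct substitution gives
\begin{equation}\label{ratio}
m_1/b_0=T^{1-2/s_*(\beta)+o(1)},\qquad m_1/\sqrt{m_2}\le e^{-ck}.
\end{equation}
(The second ratio equals $2^{-k}$ when $2k\le L$.) For each fixed $c\ge0$ we also have
\begin{equation}\label{env}
\max_{0\le x\le L_1+1}(1+x)^{pk+c}e^{-x}\preceq m_p .
\end{equation}
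Indeed, the maximum is attained at $1+x=y_0:=\min(pk+c,L_1+2)$. If $y_0>L$, then $k\asymp L$, and so $(y_0/L)^{pk}\preceq1$.

For $y\in\mathbb R^{K_T}$ define
\[
Z_y(\lambda)=\frac{\sum_te^{-i\lambda t}h_T(t)y_t}{\sqrt{2\pi H_Tf(\lambda)}},\qquad
\xi_y=|Z_y|^2,\qquad w(x)=\sum_{j=0}^{8k}\frac{x^j}{j!},
\]
\[
J(y)=\int_0^\pi\psi\,\xi_y^k\,d\lambda,\qquad A(y)=\int_0^\pi w(\xi_y)\,d\lambda .
\]
Thus $J(Y)=J_{k,T}(\varphi)$. Let $\partial_t=\partial/\partial y_t$, and let $\partial^j$ denote any partial derivative of order $j\in\{1,2,3\}$.

\begin{lemma}\label{L1}
For all $y$, $|\partial^jA|\preceq T^{-j/2}A$. If $A(y)\le3k^2$, then $w(\max\xi_y)\le CTk^3$ and
\[
\int_0^\pi(1+\xi_y)^{pk}d\lambda\preceq m_p\quad(p=1,2),\qquad
|\partial^jJ|\preceq T^{-j/2}m_1,\qquad\sum_t|\partial_tJ|^2\preceq b_0^2 .
\]
\end{lemma}

\begin{proof}
We have $w^{(j)}\le w$ and $x^jw^{(j)}(x)\le(8k)^jw(x)$. So the derivatives of $z\mapsto w(|z|^2)$ up to order three are $\preceq w(|z|^2)$. Since $|\partial_tZ_y|\le CT^{-1/2}$, the first claim follows.

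Bernstein's inequality for the trigonometric polynomial $f\xi_y$ gives $|\xi_y'|\le CT\max\xi_y$. Thus $\xi_y\ge(1-1/k)\max\xi_y$ on an interval of length $c/(Tk)$, and there $w(\xi_y)\ge c\,w(\max\xi_y)$. This bounds $w(\max\xi_y)$.

For $x\le4k$, Markov's inequality for the Poisson law gives
\begin{equation}\label{w}
e^x\ge w(x)\ge w'(x)\ge e^x/2 .
\end{equation}
Hence $\min(\max\xi_y,4k)\le L_1$. The function $xw'/w$ increases, so it is at least $2k$ for $x\ge4k$. Therefore $(1+x)^{pk}/w(x)$ is nonincreasing for $x\ge4k$. Now \eqref{env} and \eqref{w} give $(1+\xi_y)^{pk}\preceq m_pw(\xi_y)$ pointwise, and we integrate.

The case $p=1$ bounds $\partial^jJ$. Finally, $\partial_tJ$ is $O(T^{-1/2})$ times the real part of the $t$th Fourier coefficient of a function bounded by $Ck(1+\xi_y)^k$. Bessel's inequality and the case $p=2$ give the last claim.
\end{proof}

\begin{lemma}\label{L2}
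{\rm(a)} The covariance matrix of $Z_G(\lambda)\in\mathbb R^2$ is $\frac12\mathrm{Id}+O(1/(T\sin\lambda))$ for $0<\lambda<\pi$.

{\rm(b)} Let a centered Gaussian process and its derivative have variances bounded by a constant. On an interval whose length is at most a fixed power of $k$, its modulus exceeds $\log k$ with probability at most $e^{-c\log^2k}$.

{\rm(c)} W.h.p., $A(G)\le k^2$ and $\max\xi_G\le L_1$.
\end{lemma}

\begin{proof}
(a) With $c_G$ the covariance function, $E|d_T|^2=\sum_jc_G(j)e^{-ij\lambda}\sum_th_T(t+j)h_T(t)$. The inner sum is $H_T+O(|j|)$. In $Ed_T^2$ the inner sum has the extra factor $e^{-2it\lambda}$, and summation by parts shows that it is $O(1/\sin\lambda)$.

(b) On a unit interval, $\sup|X|^2\le2\int(|X|^2+|X'|^2)$. By Jensen's inequality, the right side has a bounded exponential moment. Take a union bound.

(c) Where $\sin\lambda\ge k^2/T$, part (a) shows that $\xi_G(\lambda)$ is stochastically smaller than $1+1/k$ times a standard exponential variable. So $Ew(\xi_G)\le Ck$ there. On the remaining set, $\xi_G\le\log^2k$ w.h.p., by (b) applied to $Z_G(x/T)$. That set contributes at most $Ck^2T^{-1}e^{\log^2k}=o(1)$ to $A$. This proves the first claim. For the second, use the first with $k=\lceil L\rceil$, together with Lemma \ref{L1} and \eqref{w}.
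\end{proof}

Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. For fixed real $\theta$, any sequence $a$, and any sequence $b\succeq b_0$, put
\[
\Psi(y)=e^{i\theta(J(y)-a)/b}\chi\bigl(A(y)/k^2\bigr),\qquad\tau=\frac{1+m_1/b}{T}.
\]

\begin{lemma}\label{L3}
Let $X(t)$ be a centered causal function of i.i.d.\ innovations, possibly depending on $T$, whose coefficients $\delta(j)$ obey the bound of Assumption \ref{A1} uniformly in $T$. Suppose that $|X(t)|\le2M$ with $M\ge1$. Put $\Gamma=\sum_j|c_X(j)-c_G(j)|$ and $\eta=\min(1,s-2)$. Then, for any constant $\mu$,
\[
|E\Psi(X+\mu)-E\Psi(G)|\preceq(\tau\sqrt T)^\eta+\tau\sqrt T M^{(3-s)_+}+T\tau^2M^{4-s}+T\tau^3M^{6-s}+T\tau\Gamma+|\mu|\sqrt T .
\]
\end{lemma}

\begin{proof}
\emph{Derivatives.} Let $v_t=T^{-1/2}+\chi(A/k^2-1)|\partial_tJ|/b$. By Lemma \ref{L1} and the product rule, the following bounds hold on all of $\mathbb R^{K_T}$:
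\begin{gather}
v_t\preceq\tau\sqrt T,\qquad\sum_tv_t^2\preceq1,\qquad|v_t(y)-v_t(y')|\preceq\tau\|y-y'\|_{\ell^1},\label{v}\\
|\partial_t\Psi|\preceq v_t,\qquad|\partial_{t_1}\partial_{t_2}\Psi|\preceq v_{t_1}v_{t_2}+\tau,\qquad
|\partial_{t_1}\partial_{t_2}\partial_{t_3}\Psi|\preceq\max_i\,(v_{t_i}^3+\tau v_{t_i}).\label{dPsi}
\end{gather}
In particular, the shift by $\mu$ changes $\Psi$ by $\preceq|\mu|\sqrt T$. We may therefore take $\mu=0$.

\emph{Local pieces.} For an integer interval $Q=[t',t]$ with right end $t\in K_T$, let
\[
X_Q=E[X(t)\mid\varepsilon_{t'},\ldots,\varepsilon_t]-E[X(t)\mid\varepsilon_{t'+1},\ldots,\varepsilon_t].
\]
Then $X(t)=\sum_{t'\le t}X_{[t',t]}$. Each $X_Q$ is centered and depends only on the innovations in $Q$. Since $\|X_Q\|_s\le\delta(|Q|-1)$ and $|X_Q|\le4M$,
\begin{equation}\label{piece}
\|X_Q\|_p\le M^{(1-s/p)_+}\varpi(|Q|),\qquad2\le p\le6,
\end{equation}
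where $\varpi$ decreases faster than every power. All series below converge absolutely.

\emph{Interpolation.} Take $G$ independent of $X$, and let $W=\sqrt uX+\sqrt{1-u}\,G$. Gaussian integration by parts gives
\begin{equation}\label{interp}
2\frac d{du}E\Psi(W)=u^{-1/2}\sum_{Q_1}E\bigl[X_{Q_1}\partial_{t_1}\Psi(W)\bigr]-\sum_{t_1,t_2}c_G(t_1-t_2)E\partial_{t_1}\partial_{t_2}\Psi(W),
\end{equation}
where $t_i$ denotes the right end of $Q_i$. Take three independent copies of the innovation sequence. A superscript $(i)$ means that the innovations in $Q_1\cup\dots\cup Q_i$ are taken from the $i$th copy, the others being unchanged. Each $W^{(i)}$ has the law of $W$.

Since $X_{Q_1}$ is centered and independent of $W^{(1)}$, we may subtract $\partial_{t_1}\Psi(W^{(1)})$ inside the first expectation. The first term on the right of \eqref{interp} then becomes
\[
\sum_{Q_1\cap Q_2\ne\emptyset}\int_0^1E\bigl[\Pi\,\partial_{t_1}\partial_{t_2}\Psi(W_\vartheta)\bigr]d\vartheta,
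\]
where $\Pi=X_{Q_1}(X_{Q_2}-X^{(1)}_{Q_2})$ and $W_\vartheta=\vartheta W+(1-\vartheta)W^{(1)}$. The variable $\Pi$ is independent of $W^{(2)}$, and $E\Pi=EX_{Q_1}X_{Q_2}$. Replacing $W_\vartheta$ by $W^{(2)}$ therefore gives $\sum c_X(t_1-t_2)E\partial_{t_1}\partial_{t_2}\Psi(W)$. By \eqref{v} and \eqref{dPsi}, this cancels the last sum in \eqref{interp} up to an error $\preceq T\tau\Gamma$.

\emph{The cost of the replacement.} We pass from $W^{(2)}$ to $W_\vartheta$ in steps, one for each $Q_3$ that meets $Q_1\cup Q_2$. The step adds $\sqrt u\,\Delta$ to the coordinate $t_3$, where
\[
\Delta=\vartheta X_{Q_3}+(1-\vartheta)X^{(1)}_{Q_3}-X^{(2)}_{Q_3}.
\]
Fix $Q_3$, and let $v=\max_iv_{t_i}(W^{(3)})$. This variable is independent of $(\Pi,\Delta)$. The whole path lies within $\ell^1$-distance
\[
D=2\sum_{Q\cap(Q_1\cup Q_2\cup Q_3)\ne\emptyset}\bigl(|X_Q|+|X_Q^{(1)}|+|X_Q^{(2)}|+|X_Q^{(3)}|\bigr)
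\]
of $W^{(3)}$, and $\|D\|_p\le CM^{(1-s/p)_+}\sum_i|Q_i|$ by \eqref{piece}. By \eqref{v}, each $v_{t_i}$ is $\preceq\bar v:=\max(v,\tau D)$ on the path. By \eqref{dPsi}, the change of $\partial_{t_1}\partial_{t_2}\Psi$ in this step is
\[
\preceq(\bar v^2+\tau)\min(1,\bar v|\Delta|)
\preceq v^2(\tau\sqrt T|\Delta|)^\eta+\tau v|\Delta|+\tau^2D|\Delta|+\tau^3D^3|\Delta| .
\]
Multiply by $|\Pi|$ and take expectations. Use the independence of $v$, and H\"older's inequality with the norms of orders $2+\eta$, $3$, $4$ and $6$, respectively. The result is at most
\[
(\tau\sqrt T)^\eta Ev^2+\tau M^{(3-s)_+}Ev+\tau^2M^{4-s}+\tau^3M^{6-s}
\]
times a weight that decreases faster than every power of each $|Q_i|$. The union of the three intervals is connected. So the weights have a bounded sum when any one of $t_1,t_2,t_3$ is fixed. Since $\sum_tEv_t^2(W)\preceq1$ and $\sum_tEv_t(W)\preceq\sqrt T$, summation completes the proof.
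\end{proof}

\begin{lemma}\label{L4}
Let Assumptions \ref{A1}, \ref{A2} and H hold. Then w.h.p.\ $A(Y)\le2k^2$ and $\max\xi_Y\le L_1$. If $b\succeq m_1$, or if $b\succeq b_0$ and Assumption \ref{A3} holds, then
\[
Ee^{i\theta(J(Y)-a)/b}-Ee^{i\theta(J(G)-a)/b}\to0\quad\text{for every }\theta .
\]
\end{lemma}

\begin{proof}
Put $M=T^{1/s}$ and $\varrho=\tau M^2$. In both cases $\varrho$ is negligible; in the second this follows from \eqref{ratio}. Let $\bar Y=\max(-M,\min(Y,M))$, $\mu=E\bar Y(t)$ and $X=\bar Y-\mu$. Then $\bar Y=Y$ on $K_T$ w.h.p., and $|\mu|\sqrt T\le CT^{1/s-1/2}$. Truncation does not increase $\delta(j)$.

The difference $Y-\bar Y$ is a $1$-Lipschitz function of $Y$ that vanishes on $[-M,M]$. By H\"older's inequality, the pieces of $Y-X$ therefore satisfy
\[
\|(Y-X)_Q\|_{s/(s-1)}\le\delta(|Q|-1)\bigl(2P(|Y(0)|>M)\bigr)^{1-2/s}\le C\delta(|Q|-1)M^{2-s}.
\]
Pieces with disjoint intervals are independent, so $\Gamma\le CM^{2-s}$. Lemma \ref{L3} now gives
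\[
|E\Psi(\bar Y)-E\Psi(G)|\preceq\varrho^\eta+T^{1/s-1/2},
\]
and hence $E\Psi(Y)-E\Psi(G)\to0$. Taking $\theta=0$ and $b=m_1$, we see from Lemma \ref{L2}(c) that $E\chi(A(Y)/k^2)\to1$. This bounds $A(Y)$ and allows us to remove the cutoff from $\Psi$. The bound on $\max\xi_Y$ follows as in Lemma \ref{L2}(c).
\end{proof}

We turn to the Gaussian process. Let $R=k^{C_1}$ and $\ell=R^3$, where the constant $C_1\ge3$ will be taken as large as needed. The exponents hidden in $\preceq$ do not depend on $C_1$. The spectral representation of $G$ gives
\[
Z_G(\lambda)=\int_\Lambda e_T(\lambda-\mu)\sqrt{f(\mu)/f(\lambda)}\,\mathcal W(d\mu),\qquad
e_T(\mu)=\frac{\sum_th_T(t)e^{-it\mu}}{\sqrt{2\pi H_T}},
\]
where $\mathcal W$ is a Hermitian white noise. The kernel $e_T$ is real and even, has unit norm in $L_2(\Lambda)$, and satisfies $|e_T(\mu)|\le C\sqrt T/(1+T|\mu|)$ on $\Lambda$. Let $\tilde e_T$ be $e_T(\mu)\chi(2T|\mu|/R)$ rescaled to unit norm, and put
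\[
\tilde Z(\lambda)=\int\tilde e_T(\lambda-\mu)\mathcal W(d\mu),\qquad\lambda\in\Lambda_0=[R/T,\pi-R/T].
\]
Since $\sqrt f$ is Lipschitz,
\begin{equation}\label{close}
E|Z_G(\lambda)-\tilde Z(\lambda)|^2\le C/R .
\end{equation}

The process $\zeta(x)=\tilde Z(x/T)$ extends to a stationary circular complex Gaussian process on $\mathbb R$, with unit variance and dependence range $2R$. Its kernel $T^{-1/2}\tilde e_T(x/T)$ converges in $L_2(\mathbb R)$ to the normalized Fourier transform of $h$, by dominated convergence. Each derivative of this kernel is bounded in $L_2(\mathbb R)$, by Parseval's identity. So the real correlation function $\rho_T$ of $\zeta$ converges uniformly, with all derivatives, to
\[
\rho(x)=\int h^2(t)\cos(tx)\,dt\Big/\int h^2(t)\,dt .
\]
Note that $\rho''(0)=-\omega^2$ and that $\sup_{|x|\ge c}|\rho(x)|<1$ for every $c>0$.

Define $V\ge0$ by $\kappa V^k=\int_0^\ell|\zeta|^{2k}dx$. Then $\kappa EV^k=\ell\,k!$, and Jensen's inequality gives
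\begin{equation}\label{Vmom}
EV^p\le(\ell/\kappa)^{p/k}\,p!\quad\text{for integers }p\ge k.
\end{equation}

\begin{lemma}\label{L5}
W.h.p., $|\zeta|^2\le L_1$ on $[0,\pi T]$. For each fixed $C_2>1$, uniformly in $y\in[k/C_2,C_2k]$,
\[
P(V>y)\sim\ell\,\omega\sqrt{y/\pi}\,e^{-y}.
\]
\end{lemma}

\begin{proof}
The process $\zeta_u(x)=\zeta(u+x)-\rho_T(x)\zeta(u)$ is independent of $\zeta(u)$, and $\zeta'(u)=\zeta_u'(0)$. By Rice's formula, $|\zeta|^2$ has on average $(1+o(1))\omega\sqrt{y/\pi}\,e^{-y}$ upcrossings of the level $y$ per unit length. (For almost every $y$ this is the area formula, and by monotonicity such $y$ suffice.) The first claim follows.

Call $u$ \emph{regular} if $\zeta_u$ and its first two derivatives are bounded by $\log k$ on $[-2\ell,2\ell]$. Let $\mathcal I$ be an interval of length $(1+o(1))\ell$, and put $\zeta^*(\mathcal I)=\max_{\mathcal I}|\zeta|^2$. By Lemma \ref{L2}(b), Rice's formula and the Cauchy--Schwarz inequality, the mean number of irregular upcrossings of $y$ in $\mathcal I$ is at most $e^{-y-c\log^2k}$. The same bound holds for the probability that the left end of $\mathcal I$ is irregular and has $|\zeta|^2\ge y$. Thus
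\begin{equation}\label{irr}
P\bigl(\zeta^*(\mathcal I)>y,\ \text{no regular }u\in\mathcal I\text{ has }|\zeta(u)|^2\ge y\bigr)\le2e^{-y-c\log^2k}.
\end{equation}

Suppose that $u$ is regular and $|\zeta(u)|^2\ge ck$. Then $|\zeta(u+x)|^2/|\zeta(u)|^2=\rho^2(x)+o(1)$ in $C^2[-2\ell,2\ell]$, uniformly. This function is strictly concave near $0$ and bounded away from $1$ elsewhere. Hence $\mathcal I$ contains at most one regular upcrossing of $y$, and so
\begin{equation}\label{max}
P(\zeta^*(\mathcal I)>y)\sim\ell\,\omega\sqrt{y/\pi}\,e^{-y}.
\end{equation}
Moreover, Laplace's method gives, for $1\le l\le2\ell$,
\begin{equation}\label{lap}
\int_{u-l}^{u+l}|\zeta|^{2k}dx=(1+o(1))\,\kappa\,\zeta^*([u-1,u+1])^k ,
\end{equation}
and the maximum on the right is also the maximum over $[u-2\ell,u+2\ell]$.

If $V>y$, then $\zeta^*([0,\ell])\ge(\kappa/\ell)^{1/k}V>y-C\log k$. Apply \eqref{irr} at this lower level, and then \eqref{lap}. Outside an event of probability $o(e^{-y})$, we get $\zeta^*([-1,\ell+1])>y-o(1)$. Conversely, \eqref{irr} and \eqref{lap} show that $\zeta^*([1,\ell-1])>y+o(1)$, with a suitable $o(1)$, implies $V>y$ outside such an event. Now use \eqref{max}.
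\end{proof}

Fill $\Lambda_0$ with blocks of length $\ell/T$, separated by gaps of length $2R/T$. Let $\psi_i$ be the value of $\psi$ at the left end of the $i$th block. Let $\bar\psi$ equal $\psi_i$ on that block and $0$ off the blocks. By Assumption \ref{A2}, $\int|\psi-\bar\psi|\le CR^{-2}$. So, for large $C_1$, $\int\bar\psi^p\sim\int\psi^p$ uniformly for $p$ in a given compact subset of $(0,\infty)$. Also,
\[
\int\bar\psi\,|\tilde Z|^{2k}=\frac\kappa T\sum_i\psi_iV_i^k ,
\]
where the $V_i$ are independent copies of $V$.

Let $g(z)=\tilde x(|z|^2)^k$. Here $\tilde x(x)\le x$ is smooth with uniformly bounded derivatives, equals $x$ for $x\le L_1$, is nondecreasing, and is constant for $x\ge L_1+1$. Put $\bar g=Eg(\zeta(0))$.

\begin{lemma}\label{L6}
Let $b\succeq b_0$. If $C_1$ is large enough, then
\begin{equation}\label{red}
J(G)=\frac\kappa T\sum_i\psi_iV_i^k+\bar g\int(\psi-\bar\psi)+o_P(b).
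\end{equation}
If $k\ge L$, the middle term is $o(b)$. If $k/L\to\beta<1$, then
\begin{equation}\label{red2}
J(G)-a_T=\frac\kappa T\sum_i\psi_i(V_i^k-EV_i^k)+o_P(b).
\end{equation}
\end{lemma}

\begin{proof}
Write $Z=Z_G$. By Lemma \ref{L2}(b), the set $[0,\pi]\setminus\Lambda_0$ contributes w.h.p.\ at most $2RT^{-1}(\log k)^{2k}=o(b)$ to $J(G)$. By Lemmas \ref{L2}(c) and \ref{L5}, w.h.p.\ $|Z|^{2k}=g(Z)$ and $|\tilde Z|^{2k}=g(\tilde Z)$ on $\Lambda_0$.

The function $g$ and its derivatives up to order three are $\preceq(1+\min(|z|^2,L_1+1))^{k+2}$. The derivatives vanish for $|z|^2>L_1+1$. If $N$ is a centered Gaussian vector with covariance at most $\frac12(1+1/k)\mathrm{Id}$, then stochastic domination and \eqref{env} give, for fixed $c$,
\begin{equation}\label{gm}
E\bigl(1+\min(|N|^2,L_1+1)\bigr)^{pk+c}\preceq m_p,\qquad p=1,2.
\end{equation}

Consider $\Xi=\int_{\Lambda_0}\psi\,[g(Z)-g(\tilde Z)]$. Interpolating between the two covariance matrices and using Lemma \ref{L2}(a), we get $|Eg(Z(\lambda))-\bar g|\preceq m_1/(T\sin\lambda)$. Hence $|E\Xi|\preceq m_1L/T\le b_0L/\sqrt T$.

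As $\Xi$ is an even functional of $\mathcal W$, its Wiener chaos expansion has no term of order one. Therefore $\operatorname{var}\Xi\le\frac12E\|\mathcal D^2\Xi\|^2$, where $\mathcal D$ is the Malliavin derivative \cite{NP}. View the real and imaginary parts of $Z$, $\tilde Z$ and $Z-\tilde Z$ as elements of the Gaussian Hilbert space. Then $\mathcal D^2\Xi$ is a sum of boundedly many terms $\int q(\lambda)\,u_\lambda\otimes u'_\lambda\,d\lambda$, with $u,u'$ among these parts.

The Fourier coefficients of $e_T$ are $O(T^{-1/2})$. So are those of $\tilde e_T$, because the coefficients of the cutoff have bounded $\ell^1$-norm. Hence $\int\langle u_\mu,x\rangle^2d\mu\le C\|x\|^2/T$ for every $x$, and likewise for $u'$. Schur's test and the Cauchy--Schwarz inequality yield
\[
\Bigl\|\int q\,u_\lambda\otimes u'_\lambda\,d\lambda\Bigr\|^2\le\frac CT\sup_\lambda\|u_\lambda\|\,\|u'_\lambda\|\int q^2d\lambda .
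\]

There are two kinds of terms. In the first, $q=\psi\,\partial^2g(\tilde Z)$, and one of $u,u'$ is a part of $Z-\tilde Z$. Here $Eq^2\preceq m_2$ by \eqref{gm}, and \eqref{close} supplies a factor $R^{-1/2}$. In the second, $q=\psi\,[\partial^2g(Z)-\partial^2g(\tilde Z)]$. For $Z_\vartheta=\vartheta Z+(1-\vartheta)\tilde Z$, Gaussian regression gives
\[
E\bigl[|Z-\tilde Z|^2\mid Z_\vartheta\bigr]\le CR^{-1}(1+|Z_\vartheta|^2).
\]
Integrating the third derivatives of $g$ along the segment and using \eqref{gm}, we obtain $Eq^2\preceq m_2/R$. Altogether, $\operatorname{var}\Xi\preceq R^{-1/2}b_0^2$.

By the finite dependence range,
\[
\operatorname{var}\int_{\Lambda_0}(\psi-\bar\psi)g(\tilde Z)\preceq\frac RT\,m_2\int|\psi-\bar\psi|\preceq b_0^2/R .
\]
Since $\bar g\preceq m_1$, we also have $\bar gR/T=o(b)$. This proves \eqref{red}.

If $k\ge L$, then $\bar g\preceq m_1=b_0$. If $\beta<1$, then $0\le k!-\bar g\le CL_1^ke^{-L_1}\preceq b_0$ by \eqref{env}. Together with $\int|\psi-\bar\psi|\le CR^{-2}$, these bounds give the remaining claims.
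\end{proof}

\begin{lemma}\label{L7}
Let $k/L\to\beta\in[1/2,\infty)$, and put $U_i=\kappa\psi_iV_i^k/(TB_T)$. For every $y>0$,
\[
\max_iP(U_i>y)\to0,\qquad\sum_iP(U_i>y)\to y^{-1/\beta},\qquad\sum_iP(U_i>y)\le Cy^{-L/k},
\]
with $C$ independent of $y$ and of large $T$.
\end{lemma}

\begin{proof}
We first show that
\begin{equation}\label{pareto}
P(V>x)\le C\ell\sqrt L\,T^{-1}(L/x)^L\quad\text{for all }x>0 .
\end{equation}
For $x\le L/3$ this is trivial. Let $p=k+\lceil2L\rceil$. For $L/3\le x\le p^2/L$, it follows from Lemma \ref{L5} and $e^{-x}\le e^{-L}(L/x)^L$. For larger $x$, \eqref{Vmom} gives
\[
P(V>x)\le T\Bigl(\frac p{ex}\Bigr)^{p}\le T\Bigl(\frac p{ex}\Bigr)^{2L}\le T^{-1}(L/x)^L .
\]

Now $U_i>y$ means $V_i>x_i(y):=L(y/\psi_i)^{1/k}N_T^{1/L}$. So \eqref{pareto} gives
\[
P(U_i>y)\le C\,y^{-L/k}\,\frac{(\ell/T)\,\psi_i^{L/k}}{\int\psi^{L/k}} .
\]
This proves the first and third claims. The indices with $\psi_i<e^{-\log^2k}$ contribute $o(1)$ to the sum. For the others, since $\log N_T=O(\log k)$,
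\[
x_i(y)=L+\log\bigl(N_T(y/\psi_i)^{L/k}\bigr)+o(1).
\]
By Lemma \ref{L5}, the last inequality then becomes an equality with $1+o(1)$ in place of $C$. Summation gives the second claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
All normalizations below are $\succeq b_0$. By Lemma \ref{L4} and \eqref{red2}, it suffices to study $\kappa T^{-1}\sum\psi_i(V_i^k-EV_i^k)$.

Put $\Sigma=\ell\omega\sqrt{2k/\pi}\,(2k)!$, so that $\kappa^2T^{-2}\Sigma\sum\psi_i^2\sim\sigma_T^2$. We claim that, uniformly in $x\ge0$,
\begin{equation}\label{trunc}
E\min(V,x)^{2k}=\Sigma\Bigl[\Phi\Bigl(\frac{x-2k}{\sqrt{2k}}\Bigr)+o(1)\Bigr],\qquad x^{2k}P(V>x)=o(\Sigma).
\end{equation}
Write the expectation as $\int_0^x2ky^{2k-1}P(V>y)\,dy$. The range $y<k/2$ contributes at most $(k/2)^{2k}=o(\Sigma)$. The range $y>8k$ contributes $o(\Sigma)$ by \eqref{Vmom} with $p=4k$. In between, Lemma \ref{L5} shows that the integrand is $(1+o(1))\Sigma$ times the gamma density with shape $2k+1/2$, which is asymptotically normal. The second relation follows from the same three cases and Stirling's formula. Note also that $(EV^k)^2=(\ell k!/\kappa)^2=o(\Sigma)$.

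Suppose that $z=+\infty$. Let $x_0=L(1-k^{-1}\log^2k)$. Then
\begin{equation}\label{x0}
x_0^k/T\le e^{-\log^2k}\,b_0 ,
\end{equation}
so the summands with $V_i\le x_0$ are uniformly $o(\sigma_T)$. Since $(x_0-2k)/\sqrt{2k}\to\infty$, \eqref{trunc} gives $E[V^{2k};V>x_0]=o(\Sigma)$. This is Lindeberg's condition.

Suppose that $z<\infty$. Then $\beta=1/2$ and $m_2\le CL^{2k}/T$, so $B_T\succeq b_0$. Lemma \ref{L7} and Fatou's lemma give
\[
s_T^2:=\sum_iE\min(U_i,1)^2\to\infty,\qquad\sum_iE(U_i-1)_+=O(1).
\]
By \eqref{ratio}, $\sum(EU_i)^2\preceq\ell m_1^2/m_2\to0$. The central limit theorem for the bounded variables $\min(U_i,1)$ therefore gives $s_T^{-1}\sum(U_i-EU_i)\toD N(0,1)$. Take $b_T=B_Ts_T$. Then
\[
b_T^2=\kappa^2T^{-2}\sum_i\psi_i^2\,E\min(V,x_i(1))^{2k}.
\]
Here $x_i(1)=L+O(\log^2k)$ unless $\psi_i<e^{-\log^2k}$, and the latter indices contribute $o(\sigma_T^2)$. By \eqref{trunc}, $b_T^2/\sigma_T^2\to\Phi(z)$.
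\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
Here $b_0=L^k/T$, so $B_T\succeq b_0$. Put $\alpha=1/\beta<2$. The upper bound in Lemma \ref{L7} gives
\[
\lim_{y\to0}\limsup_T\sum_iE[U_i^2;U_i\le y]=0 .
\]
With the other two claims of that lemma, this is the classical criterion \cite{GK} for $\sum(U_i-E[U_i;U_i\le1])$ to converge to the infinitely divisible law with L\'evy measure $\alpha y^{-\alpha-1}dy$, truncation at $1$, and no drift or Gaussian part. By the same upper bound and dominated convergence, we may center at the means if $\alpha>1$, and omit the centering if $\alpha<1$. In each case the limit is $\mathcal S_\alpha$. Lemmas \ref{L6} and \ref{L4} complete the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
Take $b=a_T$, which is $\succeq k!\ge m_1$. Since $\bar g\le k!$, Lemma \ref{L4} and \eqref{red} reduce the claim to $\int\bar\psi|\tilde Z|^{2k}$. Passing to subsequences, let $(L-k)/\sqrt k\to z'\in[-\infty,\infty]$. Then $(x_0-k)/\sqrt k$ and $(L_1-k)/\sqrt k$ also tend to $z'$.

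Split the integral according to the value of the exponential variable $|\tilde Z|^2$. The part above $L_1$ vanishes w.h.p. By the normal approximation to the gamma law, the part between $x_0$ and $L_1$ has mean $o(a_T)$, and the part below $x_0$ has mean $a_T(\Phi(z')+o(1))$. The variance of the last part is at most $CRT^{-1}x_0^k\,k!$, which is $o(a_T^2)$ by \eqref{x0}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T4}]
Let $J_j=\int_0^\pi(I_T/f_0)^jd\lambda$, $\kappa_j=\omega^{-1}\sqrt{\pi/j}$ and $I^*=\max I_T/f_0$. For $J_j$ we have $\psi=(f/f_0)^j$, so $N_T$ does not depend on $j$, and $\log N_T=O(\log L)$. Put
\[
\Theta_j=L\log\frac{(TJ_j/\kappa_j)^{1/j}}{L}-\log N_T,\qquad\Theta=L\log\frac{I^*}{L}-\log N_T .
\]
Since $2^{1/k}=1+o(1/L)$, it suffices to show that $\Theta_k$ has a Gumbel limit.

Bernstein's inequality gives $|(I_T/f_0)''|\le CT^2I^*$, and hence $J_j\ge c\kappa_j(I^*)^j/T$. Also $J_{j'}\le(I^*)^{j'-j}J_j$ for $j'\ge j$. That is,
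\begin{equation}\label{sand}
\Theta\le\Theta_j+CL/j,\qquad j'\Theta_{j'}\le(j'-j)\Theta+j\Theta_j+\tfrac L2\log(j'/j).
\end{equation}

If $j/L\to1/\alpha>1$, then $\Theta_j\toD\alpha\log\mathcal S_\alpha$ by Theorem \ref{T2}. We have $Ee^{-u\mathcal S_\alpha}=\exp(-\Gamma(1-\alpha)u^\alpha)$. Taking $u=e^{-x/\alpha}$ shows that $\alpha\log\mathcal S_\alpha$ tends to the Gumbel law as $\alpha\to0$. We can therefore choose $j$ with $j/L\to\infty$ so slowly that both $\Theta_j$ and $\Theta_{2j}$ have this limit. By \eqref{sand},
\[
2\Theta_{2j}-\Theta_j-o(1)\le\Theta\le\Theta_j+o(1).
\]
So $\Theta_{2j}\le\Theta_j+o(1)$. Since the two limit laws agree, $\Theta_j-\Theta_{2j}\to0$ in probability. Hence $\Theta$ has a Gumbel limit.

Finally, use the first inequality in \eqref{sand} with $j=k$, and the second with $j=\lceil2L\rceil$ and $j'=k$. As $\Theta$ and $\Theta_{\lceil2L\rceil}$ are tight, $\Theta_k-\Theta\to0$ in probability.
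\end{proof}

\begin{proof}[Proof of Theorem \ref{T5}]
Let $2<\nu<s_*(\beta)$ and $u=T^{2/\nu-1}$. By \eqref{ratio}, $um_1\ge T^{c_1}b_0$ for some $c_1>0$. Also $b_T\le T^{o(1)}b_0$ and $m_1\preceq a_T\preceq m_1$. Put $J^-(y)=\int\psi\,\xi_y^{k-1}$.

(1) It suffices to show that $p_T:=P(|Y(0)|>T^{1/\nu})<1/T$ for large $T$, for each such $\nu$. Suppose that $p_T\ge1/T$ along a subsequence. For small $c>0$, the set $\mathcal T=\{t:h_T(t)\ge c\}$ has at least $cT$ points. Choose $t$ uniformly from $\mathcal T$. Form $\hat Y$ by replacing $Y(t)$ with an independent draw from its law conditioned on $|Y(t)|>T^{1/\nu}$.

The density of $\hat Y$ with respect to $Y$ is the number of exceedances in $\mathcal T$ divided by $|\mathcal T|p_T$. This is bounded in $L_2$. So tightness passes from $Y$ to $\hat Y$, and $J(\hat Y)-J(Y)=O_P(b_T)$.

On the other hand, let $\Delta=\hat Y(t)-Y(t)$. Convexity of $x^k$ gives
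\[
J(\hat Y)-J(Y)\ge\Delta\,\partial_tJ(Y)+c\,\Delta^2T^{-1}J^-(Y).
\]
W.h.p., $|\Delta|\ge T^{1/\nu}/2$. By Theorem \ref{T3} for the power $k-1$, $J^-(Y)\succeq m_1$ w.h.p. By Lemmas \ref{L1} and \ref{L4} and the uniform choice of $t$, $|\partial_tJ(Y)|\preceq b_0T^{-1/2}$ w.h.p. The quadratic term is thus $\succeq um_1\ge T^{c_1}b_0$. Its ratio to the modulus of the linear term is $\succeq\sqrt u\,m_1/b_0\ge T^{c_1}$. This is a contradiction.

(2) Fix a small $\iota>0$, and put $M=T^{1/\nu-\iota}$ and $d=\sqrt u\,T^{3\iota}$. Below, $c>0$ may depend on $\iota$. Form $Y'$ by replacing each value with $|Y(t)|>M$ by an independent draw from the law conditioned on $|Y(t)|\le M$. Then $Y'$ is i.i.d.\ and independent of the positions and sizes of the removed values. Its mean is $O(dT^{-1/2})$, and its variance is $\varsigma^2=1+O(d^2)$.

Let $X=Y'/\varsigma$ and $b=um_1T^{-\iota(4-\nu)/4}$. For small $\iota$ and for $s<\nu$ close to $\nu$, every term in the bound of Lemma \ref{L3} for $X$ is at most a negative power of $T$. By Theorems \ref{T1} and \ref{T2}, $J(G)-a_T=o_P(b)$. The same applies to the power $k-1$. Arguing as in Lemma \ref{L4}, we get
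\[
J(X)=a_T+o_P(b),\qquad J^-(X)=a_T/k+o_P(b),\qquad A(X)\le2k^2\ \text{ w.h.p.}
\]

Write $Y=\varsigma(X+\Delta)$. Given $X$, the $\Delta_t$ are independent with $E[|\Delta_t|\mid X]\le CdT^{-1/2}$. Thus $\|\Delta\|_{\ell^1}=O_P(d\sqrt T)$, and by Lemma \ref{L1}, w.h.p.\ $A\le3k^2$ on the segment from $X$ to $X+\Delta$. Expand $J(X+\Delta)$ to second order. By Lemma \ref{L1}, the linear term is $O_P(k^Cdb_0)$ and the remainder is $O_P(k^Cd^3m_1)$. The quadratic term is
\begin{align*}
&\int\psi\bigl[k^2\xi_X^{k-1}|Z_\Delta|^2+k(k-1)\xi_X^{k-2}\operatorname{Re}(\bar Z_X^2Z_\Delta^2)\bigr]\\
&\qquad=H_T^{-1}\sum_{t,t'}h_T(t)h_T(t')\Delta_t\Delta_{t'}\operatorname{Re}\bigl[q_1(t-t')+q_2(t+t')\bigr].
\end{align*}
Here $q_1,q_2$ are Fourier coefficients that depend only on $X$, and $q_1(0)=k^2J^-(X)$. Bessel's inequality and Lemma \ref{L1} give $\sum_{|j|\le2T}|q_i(j)|\preceq Tb_0$. Taking conditional means, we see that the terms with $t\ne t'$ sum to $O_P(k^Cd^2b_0)$. So do the diagonal terms with $q_2$, because $\Delta_t^2\le\|\Delta\|_{\ell^1}|\Delta_t|$.

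Put $v=H_T^{-1}\sum h_T^2(t)\Delta_t^2=O_P(d^2)$. Since $J(Y)=\varsigma^{2k}J(X+\Delta)$, we have shown that
\[
J(Y)/a_T-1=k(\varsigma^2-1+v)+O_P(uT^{-c}).
\]
The variable $H_T^{-1}\sum h_T^2(t)Y'(t)^2$ has variance $O(M^{4-\nu}/T)=O(u^2T^{-c})$. The cross term $H_T^{-1}\sum h_T^2(t)Y'(t)\Delta_t$ is $O_P(dT^{-1/2})$. Hence
\[
\varsigma^2-1+v=H_T^{-1}\sum_th_T^2(t)\bigl(Y^2(t)-1\bigr)+O_P(uT^{-c}).
\]
Finally, $\sum_tP\bigl(h_T^2(t)Y^2(t)>yuH_T\bigr)\to c_Y\int h^\nu\,(\int h^2)^{-\nu/2}y^{-\nu/2}$, and this sum is at most $Cy^{-\nu/2}$. The criterion used for Theorem \ref{T2} gives the stated limit.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T6}]
Put $r_0=\gamma-1/2$ and fix $c\in(0,2r_0)$. W.h.p.\ the points $\pm\lambda_j$ are $T^{c-1}$-separated modulo $2\pi$. In that case, at any $\lambda$, all these points except the nearest contribute $O(L^{3/2}T^{-c})$ in total to $Z_S(\lambda)$. Consequently,
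\begin{equation}\label{sig}
\max|Z_S|\le\sqrt{rL}+o(1),\qquad Z_S(\lambda)=\sqrt{rL}\,e^{i\phi_j}+o(1)\ \text{ for }|\lambda-\lambda_j|\le\frac1{TL}.
\end{equation}

(1) The level tends to zero by Theorem \ref{T1}. Under the alternative, with $\psi=1$, write
\[
J(Y+S)=J(Y)+\sum_tS(t)\,\partial_tJ(Y)+\int_0^\pi\mathcal R\,d\lambda .
\]
The remainder $\mathcal R$ is nonnegative, because $|z|^{2k}$ is convex. Given $Y$, the linear term is centered, and w.h.p.\ its variance is $\preceq nLT^{-1}b_0^2$. So it is $o_P(\sigma_T)$.

Fix a small $\iota>0$. Let $m=\lfloor r_0L\rfloor$ and $\mathcal E=\{\lambda\in[0,\pi]:|\xi_Y(\lambda)-m|\le\iota L\}$. As in Lemma \ref{L1}, $\xi_Y^m\le T^{-c'}m!\,w(\xi_Y)$ off $\mathcal E$, for some $c'>0$. Lemma \ref{L4} and Theorem \ref{T3} then give $\int_{\mathcal E}\xi_Y^m\ge m!$ w.h.p. Hence $\mathcal E$ has measure at least $m!/(m+\iota L)^m\ge T^{-r_0-\iota}$.

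Given $Y$, the number of $j$ with $\lambda_j\in\mathcal E$ and with $\phi_j$ within $\iota$ of $\arg Z_Y(\lambda_j)$ is binomial. Since $1-\gamma-r_0>0$, it is w.h.p.\ at least $T^{1-\gamma-r_0-2\iota}$. By Bernstein's inequality and Lemma \ref{L4}, $Z_Y$ varies by $o(1)$ over distances $1/(TL)$. So, within this distance of such a $\lambda_j$, \eqref{sig} gives
\[
|Z_Y|^2\le(r_0+2\iota)L,\qquad|Z_Y+Z_S|^2\ge4r_0L\,e^{c_2},
\]
where $c_2>0$ does not depend on $\iota$, because $r>r_0$. There $\mathcal R\ge\frac12(4r_0L)^ke^{c_2k}$. Since $\sigma_T=(4r_0L)^kT^{-\gamma-r_0+o(1)}$, we obtain
\[
\int_0^\pi\mathcal R\,d\lambda\ge\sigma_T\,T^{2c_2r_0-2\iota+o(1)} .
\]
For small $\iota$, the test therefore rejects w.h.p.

(2) We may take $EY^2(t)=1$. Let $\mathcal G$ be the event that \eqref{sig} holds and $\|S\|_{\ell^2}^2\le nL^2$. It has probability tending to one. Fix $S\in\mathcal G$, and let $x$ be the inner product of $S$ with one independent sinusoid of the model. Then $x=2\sqrt{rL}\operatorname{Re}(e^{-i\phi}Z_S(\lambda))$. So $Ex=0$, $|x|\le2rL+o(L)$, and $Ex^2\le CnL^3/T$ by Parseval's identity. Hence $Ee^x\le1+nT^{2r-1+o(1)}$.

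The likelihood ratio restricted to $\mathcal G$ has mean $P(\mathcal G)\to1$ under the null hypothesis. With $S'$ an independent copy of $S$, its second moment is at most
\[
E\bigl[\mathbf 1_{\mathcal G}(S)\,e^{\langle S,S'\rangle}\bigr]\le\exp\bigl(n^2T^{2r-1+o(1)}\bigr)\to1 ,
\]
because $r<r_0$. So the total variation distance between the two hypotheses tends to zero.
\end{proof}

\end{document}
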